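# Learning the closest gapped ground state

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the following task: given copies of an arbitrary $n$-qubit state $\rho$ on a lattice of fixed dimension, find a gapped local Hamiltonian whose ground state is as close as possible to $\rho$. The benchmark consists of all unique gapped ground states whose distant regions are nearly independent in trace norm. It includes topologically ordered states, and the learner is told neither the Hamiltonian nor its phase.

When the optimal fidelity exceeds $1/2$, we find a gapped Hamiltonian of range $\mathrm{poly}(\log n,1/\varepsilon)$ whose ground state attains that fidelity up to $\varepsilon$. The running time is $\exp(\mathrm{poly}(\log n,1/\varepsilon))$. At any fidelity threshold $\eta$, we obtain the same guarantee with a list of at most $1/(\eta-\varepsilon)$ Hamiltonians. Consequently, in every phase that the benchmark covers, agnostic tomography reduces to noiseless tomography in quasipolynomial time.

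The proof is a reduction to learning the closest product state. We list decode the local marginals, cut the unknown state along shells where the estimates are accurate, and optimize over the enclosed pieces.

## 1 Introduction

A quantum simulator has produced a state. Which ground state, if any, did it make? The state may be mixed, it may carry coherent errors, and the Hamiltonian may differ from the intended one. The useful answer is then the best approximation to the state within a physically meaningful class. Finding it is called *agnostic tomography* [GIKL24].

Bakshi, Bostanci, Kretschmer, Landau, Li, Liu, O'Donnell, and Tang [BBK+24] solved this problem for product states. They proposed it as a first step toward richer classes, among them ground states of local Hamiltonians. We take up that class:

> *Can we efficiently find the gapped ground state that best approximates an arbitrary state?*

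Fix a dimension $d$ and a constant $c\ge1$. Place $n=L^d\ge2$ qubits on the grid $[L]^d$, with the $\ell_\infty$ distance.

**Definition 1.1 (Shielded gapped ground states).** The class $\mathcal G$ consists of the pure states $\psi$ with two properties.

- **(G1) Gap.** The state $\psi$ is the unique ground state of some $H=\sum_z h_z$ with gap at least $1/c$, where $\|h_z\|\le1$ and $h_z$ acts within distance $c$ of qubit $z$.
- **(G2) Shielding.** For all disjoint sets of qubits $X,Y$,
$$\|\psi_{XY}-\psi_X\otimes\psi_Y\|_1\le(2n)^c\exp\big(-\mathrm{dist}(X,Y)^{1/c}\big).$$

The terms may be noncommuting and frustrated. We assume no translation invariance and no gap for subsystems.

Shielding is the trace-norm form of decay of correlations. Every unique ground state of a commuting local Hamiltonian has it exactly. Indeed, its projector is a product of commuting local projectors, none of which touches two distant sets. Quasi-adiabatic continuation [BMNS12] preserves shielding along smooth gapped paths, with a change of $c$; see also [YLL+25]. So, as $c$ grows, $\mathcal G$ covers the trivial phase and the phases of toric codes, quantum doubles, and string-net models with a unique ground state.

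**Problem 1.2 (Learning the closest gapped ground state).** Given copies of an arbitrary $\rho$, output a gapped local Hamiltonian whose ground state $\phi$ satisfies
$$\langle\phi|\rho|\phi\rangle\ge\mathrm{OPT}-\varepsilon,\qquad \mathrm{OPT}=\max_{\psi\in\mathcal G}\langle\psi|\rho|\psi\rangle .$$

### 1.1 Results

Call a Hamiltonian *$s$-gapped* if it is a sum of $O(n)$ terms of norm $O(1)$ and diameter at most $s$, and has a unique ground state with gap at least $1/s$. Call two Hamiltonians *$s$-equivalent* if a continuous path of $s$-gapped Hamiltonians joins them.

**Theorem 1.3 (List decoding of gapped ground states).** Let $0<\varepsilon<\eta\le1$. There are $s=\mathrm{poly}(\log n,1/\varepsilon)$ and an algorithm that uses $\exp(\mathrm{poly}(\log n,1/\varepsilon))$ time and copies of $\rho$, and outputs at most $1/(\eta-\varepsilon)$ Hamiltonians.

Let $\psi\in\mathcal G$, with Hamiltonian $H$, satisfy $\langle\psi|\rho|\psi\rangle\ge\eta$. With probability at least $0.99$, some output $H'$ has these properties:

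1. $H'$ is $s$-gapped and $s$-equivalent to $H$.
2. Its ground state $\phi$ satisfies $\langle\phi|\rho|\phi\rangle\ge\langle\psi|\rho|\psi\rangle-\varepsilon$.
3. The state $\phi$ is within $\varepsilon$ of $W\psi$, where $W$ is a product of unitaries on disjoint cubes of side at most $s$.

For fixed $\varepsilon$, the time is quasipolynomial and the range is polylogarithmic. Items 1 and 3 say that the output lies in the same phase as $\psi$. The list length is essentially optimal, because a uniform mixture of $1/\eta$ states from distinct phases needs one entry for each.

**Unique decoding.** Taking $\eta=1/2+2\varepsilon$ leaves at most one entry.

**Corollary 1.4 (Learning the closest gapped ground state).** If $\mathrm{OPT}\ge1/2+2\varepsilon$, then Problem 1.2 can be solved, with an $s$-gapped output, in time $\exp(\mathrm{poly}(\log n,1/\varepsilon))$.

**Agnostic versus noiseless tomography.** Once $H'$ is known, measuring its energy turns copies of $\rho$ into arbitrarily accurate copies of $\phi$. These can be handed to a learner designed for noiseless data.

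**Corollary 1.5 (Reduction to noiseless tomography).** Let $\mathcal H$ be any family of Hamiltonians as in Definition 1.1. Suppose a learner receives copies of the ground state of any Hamiltonian $s$-equivalent to a member of $\mathcal H$. Suppose that in time $T$, with probability $0.95$, it outputs a circuit preparing that state to trace distance $\varepsilon/4$. Here $s$ is the value from Theorem 1.3 at accuracy $\varepsilon/4$.

Then, from copies of an arbitrary $\rho$, one can find a circuit whose output $\sigma$ satisfies
$$\mathrm{tr}(\rho\sigma)\ge\sup_{H\in\mathcal H}\langle\psi_H|\rho|\psi_H\rangle-\varepsilon,$$
where $\psi_H$ is the ground state of $H$. The time is $\exp(\mathrm{poly}(\log n,1/\varepsilon))\,\mathrm{poly}(T)$ and the success probability is at least $0.9$. No lower bound on the optimum is needed.

**Limitations.** We do not know whether (G1) implies (G2). The output has a larger range and a smaller gap than the benchmark. For $\eta\le1/2$, some list entries may fail to be gapped, and we do not certify which ones are.

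### 1.2 Related work

**Agnostic tomography.** Algorithms are known for product states [BBK+24, BHN26], stabilizer states [CGYZ24], and mixed product states at high fidelity [ADKL25]. For matrix product states, an improper learner appears in [BBK+24] and a proper one in [CC26]. More general tensor networks are treated in [CMS26], at costs governed by width parameters that are large for grids. We know of no earlier subexponential algorithm for $\mathcal G$ when $d\ge2$, even at fidelity $0.99$. We use the qudit product-state learner of Bao, Helsen, and Nguyen [BHN26] as a black box.

**Noiseless learning.** Local data can determine parent Hamiltonians [QR19, BAL19]. Preparation circuits can be learned for shallow-circuit states [HLB+24, LL24], and for invertible states and long-range entangled states such as the toric code on a disk [KKR24]. Corollary 1.5 is aimed at learners of this kind. We do not adapt their guarantees to its precise hypothesis here.

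**Robust statistics.** Section 4 adapts the multifilter of Diakonikolas, Kane, and Stewart [DKS18] for list-decodable learning [CSV17]. Robust statistics was applied to agnostic tomography in [ADKL25]. Our rounding by truncation follows an idea in [NRV14].

**Gapped systems.** Section 3 uses Hastings's filtered local terms [Has06] and the detectability lemma [AAV16]. Shielding is closely related to axiom A0 of the entanglement bootstrap [SKK20], and our cutting lemma is in the spirit of that program. The random grid is Baker's shifting technique [Bak94].

## 2 Technical overview

Fix $\psi\in\mathcal G$ with fidelity at least $\eta$.

**Why estimating marginals is not enough.** The marginals of $\rho$ can be far from those of $\psi$ everywhere. Moreover, no short list can contain accurate marginals for every eligible $\psi$. For example, $|0^n\rangle$ has constant fidelity with every state obtained by rotating each qubit through $\pm1/\sqrt n$. The best one can expect is a bound $K$ on the *total* squared error. When $K$ exceeds the gap, a Hamiltonian assembled from such estimates need not be gapped.

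**List decoding the marginals.** In $\psi$, the variance of a sum of separated observables is about the sum of their variances. If $\rho$ badly violates this, we split it by postselection into two branches, one of which preserves $\psi$. The process ends with at most $1/(\eta-\varepsilon)$ branches. One of them has total squared Bures error $K=O(\varepsilon^{-4}\log(n/\varepsilon))$. This bound does not depend on the sizes of the regions, which is what the next step needs.

**Cutting along accurate shells.** Tile the lattice with large cubes. A random shift makes the total error near their boundaries small. Each cube also contains many concentric shells, and a random one has small error as well. The interiors may still be badly wrong. We show that a shell's marginal alone lets us compute a replacement interior, which differs from the true one only by a unitary inside the shell.

**Reducing to product states.** Making all the replacements gives a state $\psi'$ that we know well enough to build a gapped Hamiltonian for it. The shell data also separate each interior from the rest of the system. In these coordinates, $\psi$ is a product state over the cubes, tensored with one common state. We project out the common state, learn the closest product state, and convert the answer into local unitaries.

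### 2.1 Notation

Constants in $O(\cdot)$ depend only on $d$ and $c$. We write $\mathbf 1$ for the identity and $\psi_X$ for a marginal. A unit vector also denotes its projector. Juxtaposed regions denote their union. Classical calculations on explicit matrices, including semidefinite programs, are done to sufficiently high inverse-polynomial precision in the matrix dimension, $n$, and $1/\varepsilon$.

## 3 Local structure of gapped ground states

### 3.1 Bures distance and purifiers

Let $\beta(\rho,\sigma)$ be the least Euclidean distance between purifications of $\rho$ and $\sigma$. We use these standard facts [Wat18].

- The function $\beta$ is a metric, it does not increase under channels, and $\beta^2\le\|\rho-\sigma\|_1$.
- If $0\preceq T\preceq\mathbf 1$, then $\sqrt{\mathrm{tr}(T\rho)}$ is $1$-Lipschitz in $\beta$.
- *Uhlmann's theorem.* Any two purifications can be brought within distance $\beta$ by an isometry from the smaller purifying system to the larger. In particular, each extension of $\rho$ is within $\beta$ of an extension of $\sigma$.
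- Some projective measurement has outcome laws $p,p'$ with $\sum(\sqrt p-\sqrt{p'})^2=\beta^2$.

**Definition 3.1 (Purifier).** Given a state $\sigma$ on $XY$, fix a purification $\chi$ of $\sigma_X$ on $XX'$, where $X'\cong X$. Choose the channel $Y\to X'$ that brings $\sigma$ closest to $\chi$. Let $\mathcal D:Y\to X'X''$ be an isometry dilating it.

We call $(\mathcal D,\chi)$ the *purifier of $X$ by $Y$*. Its *defect* is the Bures distance achieved. Its *test* is
$$T=\mathbf 1-\mathcal D^\dagger(\chi\otimes\mathbf 1)\mathcal D .$$

Fidelity with $\chi$ is linear in the channel, so a semidefinite program finds the purifier.

**Lemma 3.2 (Properties of purifiers).**

1. If $\sigma_{XYZ}$ is a pure extension, the defect is at most $\beta(\sigma_{XZ},\sigma_X\otimes\sigma_Z)$.
2. If some channel $Y\to X'$ brings $\sigma$ within $e$ of some pure state, the defect is at most $2e$.
3. The quantity $\sqrt{\mathrm{tr}(T\sigma)}$ is at most the defect. For every projector $Q$ on $X$ and every unit vector $\xi$,
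$$\|Q\xi\|\le\|T^{1/2}\xi\|+\sqrt{\mathrm{tr}(Q\sigma)}.$$

*Proof.* For item 1, purify $\sigma_X$ and $\sigma_Z$ separately and apply Uhlmann's theorem. For item 2, the pure state has $X$-marginal within $e$ of $\sigma_X$, so a unitary on $X'$ brings it within $e$ of $\chi$. The first part of item 3 is the Lipschitz bound. For the second, put $\Pi=\chi\otimes\mathbf 1$. Then
$$\|Q\xi\|=\|Q\mathcal D\xi\|\le\|(\mathbf 1-\Pi)\mathcal D\xi\|+\|Q\Pi\|,$$
and $\|Q\Pi\|^2=\mathrm{tr}(Q\sigma)$. ∎

### 3.2 A local approximation to the ground-state projector

In this subsection, polylog means polynomial in $\log(n/\zeta)$.

**Lemma 3.3.** For $0<\zeta<1/2$, there are $R,\ell\le\mathrm{polylog}$ and explicit sets $\mathcal T_z$, each containing $\exp(\mathrm{polylog})$ projectors on the radius-$R$ ball about $z$, with the following property. For every $\psi$ satisfying (G1), one can choose $P_z\in\mathcal T_z$ such that
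$$\|P_z\psi-\psi\|\le\zeta\qquad\text{and}\qquad\|G-\psi\|\le\zeta .$$
Here $G$ is a product of $\ell$ layers of disjointly supported $P_z$'s, arranged in a pattern independent of $\psi$.

*Proof.* Let $\delta$ be a sufficiently large constant power of $\zeta/n$. Subtract constants so that $\langle\psi|h_z|\psi\rangle=0$. Then $\|h_z\|\le2$ and $H\psi=0$.

Set $\bar h_z=\mathbb E_u\,e^{iuH}h_ze^{-iuH}$, where $u$ is a centered Gaussian of variance $2c^2\log(1/\delta)$. Then $\sum_z\bar h_z=H$, and the gap gives $\|\bar h_z\psi\|\le2\delta$.

By the Lieb–Robinson bound [HK06], restricting $H$ to the radius-$R$ ball changes $e^{iuH}h_ze^{-iuH}$ by $O(e^{O(|u|)-\Omega(R)})$. For a suitable $R=O(\log(1/\delta))$, this changes $\bar h_z$ by at most $\delta$. Rounding the entries of the remaining terms costs another $\delta$. The resulting operator $k_z$ has $(R/\delta)^{O(R^d)}$ possible values.

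Let $P_z$ be the spectral projector of $k_z$ on $[-\sqrt\delta,\sqrt\delta]$. Then $\|P_z\psi-\psi\|\le4\sqrt\delta$. Also $k_z\preceq3(\mathbf 1-P_z)+\sqrt\delta$, so
$$\sum_z(\mathbf 1-P_z)\succeq H/3-n\sqrt\delta. \tag{1}$$

Let $G_0=\prod_zP_z$, arranged in $(2R+1)^d$ layers. Each $P_z$ fails to commute with at most $r=(4R+1)^d$ others. The detectability lemma [AAV16] states that, for every unit $\xi$,
$$\sum_z\|(\mathbf 1-P_z)G_0\xi\|^2\le r^2\big(1-\|G_0\xi\|^2\big).$$
Both $G_0$ and $G_0^\dagger$ move $\psi$ by at most $4n\sqrt\delta$. For $\xi\perp\psi$, (1) and the gap therefore give $\|G_0\xi\|\le1-\Omega(r^{-2})$. Hence
$$\|G_0^t-\psi\|\le O(tn\sqrt\delta)+e^{-\Omega(t/r^2)}.$$
Take $G=G_0^t$ with $t=O(r^2\log(1/\zeta))$. ∎

**Coarse-graining.** Group the qubits into cubes of side $a\ge2R\ell$, called *sites*. Choose $a\le\mathrm{polylog}$ large enough that the bound in (G2) is at most $\zeta$ beyond distance $a$. Each site has at most $b=a^d$ qubits. Distances are now measured between sites, and $X^{+r}$ is the radius-$r$ neighborhood of $X$. We use two facts.

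- **(S)** Nonadjacent sets $X,Y$ satisfy $\|\psi_{XY}-\psi_X\otimes\psi_Y\|_1\le\zeta$. By induction, the marginal on a union of pairwise nonadjacent sets is within $n\zeta$ of the product of their marginals.
- **(P)** For each $X$, we can write $G=G_X^{\rm in}G_X^{\rm out}$. The factor $G_X^{\rm in}$ collects the projectors in the forward light cone of $X$ and acts on $X^{+1}$. The factor $G_X^{\rm out}$ collects the others and acts trivially on $X$. Each factor moves $\psi$ by at most $n\ell\zeta$.

**Parameters.** Set
$$\zeta=(\varepsilon/2n)^{C_2},\qquad g=\frac1{C_0\ell^2b},\qquad\kappa=\frac{g\varepsilon^2}{C_1},$$
where $C_0,C_1,C_2$ are large constants chosen in that order. Call a quantity *negligible* if it is at most $(n\log(1/\zeta))^{O(1)}\zeta^{\Omega(1)}$. We choose $C_2$ so that every negligible quantity below is at most $\kappa/n$.

## 4 List decoding of marginals

This section does not use the lattice. A *family* is a collection of disjoint sets of qubits, each of size at most $q$.

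**Theorem 4.1 (Dimension-free list decoding).** There is an absolute constant $C$ such that the following holds. Given a collection $\mathcal F$ of families and $0<\varepsilon<\eta\le1$, an algorithm using $\mathrm{poly}(n,2^q,|\mathcal F|,1/\varepsilon)$ time and copies outputs at most $1/(\eta-\varepsilon)$ tables of density matrices $(\tau_X)$.

Suppose $\langle\psi|\rho|\psi\rangle\ge\eta$. Suppose also that, on every family, $\psi$ is within trace norm $\zeta'=(\varepsilon/2n)^C$ of the product of its marginals. With probability at least $0.999$, one table satisfies
$$\sum_{X\in F}\beta^2(\tau_X,\psi_X)\le K=O\big(\varepsilon^{-4}\log(n/\varepsilon)\big)\qquad\text{for every }F\in\mathcal F .$$

For the proof, let $t$ be a large constant multiple of $\sqrt{\log(n/\varepsilon)}$, and set
$$\alpha=\sqrt{\varepsilon/2},\qquad v=4/\sqrt\varepsilon,\qquad D=5tv\lceil8/\varepsilon\rceil,\qquad\Gamma=100D^2 .$$
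The *affinity* of distributions $\mu,P$ is $\sum_y\sqrt{\mu(y)P(y)}$.

### 4.1 Finding a direction of large variance

Fix a state $\omega$ and a family $\{X_i\}$. Consider the following program over random tuples of Hermitian operators $A_i$ on $X_i$:
$$\text{maximize }\ \mathbb E\,\mathrm{Var}_\omega\Big(\sum_iA_i\Big)\quad\text{subject to}\quad\mathbb E\sum_i\mathrm{tr}(\omega A_i^2)\le1,\quad\mathbb EA_i^2\preceq\mathbf 1. \tag{2}$$
It depends only on the second-moment matrix of the tuple. It is thus a semidefinite program of size $\mathrm{poly}(n,2^q)$, specified by the marginals of $\omega$ on pairs $X_iX_j$.

**Lemma 4.2.** If (2) has value at least $\Gamma$, we can efficiently find a single tuple with
$$\|A_i\|\le n^2,\qquad\sum_i\mathrm{tr}(\omega A_i^2)\le2,\qquad\mathrm{Var}_\omega\Big(\sum_iA_i\Big)\ge\Gamma/10. \tag{3}$$

*Proof.* Sample a centered Gaussian tuple with the optimal second moments. Write $A_i=\sum_j\gamma_jB_j$, with independent standard Gaussians $\gamma_j$ and $\sum_jB_j^2\preceq\mathbf 1$. Then
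$$\mathbb EA_i^4=\sum_{j,k}\big(B_j^2B_k^2+B_jB_k^2B_j+B_jB_kB_jB_k\big).$$
Each of the three sums has norm at most one, the last by Cauchy–Schwarz.

Let $\tilde A_i$ be $A_i$ with its eigenvalues of magnitude above $n^2$ set to zero. Then $\mathbb E\,\mathrm{tr}(\omega(A_i-\tilde A_i)^2)\le3/n^4$. The triangle inequality in $L^2$ gives
$$\mathbb E\,\mathrm{Var}_\omega\Big(\sum_i\tilde A_i\Big)\ge(\sqrt\Gamma-1)^2\ge3\Gamma/4 .$$

Put $u=1+\sum_i\mathrm{tr}(\omega\tilde A_i^2)$. The variable $\mathrm{Var}_\omega(\sum_i\tilde A_i)-\Gamma u/4$ has mean at least $\Gamma/4$ and never exceeds $n^6$. It is therefore nonnegative with probability at least $n^{-6}$. Repeat until this occurs, and divide the tuple by $\sqrt u$. This gives (3) with constants $1$ and $\Gamma/4$. The slack absorbs inverse-polynomial errors in the estimated marginals. ∎

### 4.2 Splitting a state

Take a tuple satisfying (3). Let $y=(y_i)$ be the outcomes of measuring the commuting observables $A_i$ on $\omega$. Let $\mu$ be their law, and put $S=\sum_iy_i$. For a threshold $\theta$, define
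$$E_-=\{S\le\theta+t(\|y\|_2+v)\},\qquad E_+=\{S\ge\theta-t(\|y\|_2+v)\}.$$

**Lemma 4.3.** From polynomially many samples we can find $\theta$ with
$$\mu(E_-)+\mu(E_+)\le1+\varepsilon/2,\qquad\mu(E_\pm)\le1-n^{-6}/4. \tag{4}$$
Moreover, every product distribution $P$ with affinity at least $\alpha$ to $\mu$ gives one of $E_-,E_+$ probability at least $1-8e^{-t^2/2}/\alpha^2$.

*Proof.* Markov's inequality gives $\mu(\|y\|_2>v)\le\varepsilon/8$. Find an approximate median $m$ of $S$, with mass at least $0.4$ on each closed side. Let $p$ be the probability that $|S-m|>D+t(\|y\|_2+v)$. Since $|S-m|\le2n^3$,
$$10D^2\le\mathbb E(S-m)^2\le4D^2+4n^6p .$$
So $p\ge n^{-6}$. By symmetry, assume the upper tail carries at least half of this mass.

Consider the thresholds $m+5tvj$ for $1\le j\le\lceil8/\varepsilon\rceil$. The intervals of radius $2tv$ about them are disjoint, so one has mass at most $\varepsilon/8$. For that threshold:

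- $\mu(E_-\cap E_+)\le\varepsilon/4$.
- $E_-$ misses the upper tail, which has mass at least $n^{-6}/2$.
- $E_+$ misses $\{S\le m,\ \|y\|_2\le v\}$, which has mass at least $1/4$.

Estimating these probabilities at all candidate thresholds finds one satisfying (4).

Now let $y,y'$ be independent samples from $P$, with sums $S,S'$. The differences $y_i-y_i'$ are independent and symmetric. Conditioning on their magnitudes and applying Hoeffding's inequality gives
$$\Pr\big[|S-S'|>t(\|y\|_2+\|y'\|_2)\big]\le2e^{-t^2/2}.$$
By Cauchy–Schwarz, $\alpha\le\sqrt{P(\|y\|_2\le v)}+\alpha/2$. Hence $P(\|y\|_2\le v)\ge\alpha^2/4$. So there is a fixed $y'$ with $\|y'\|_2\le v$ for which the displayed probability is at most $8e^{-t^2/2}/\alpha^2$. If $S'\le\theta$, take $E_-$. Otherwise take $E_+$. ∎

### 4.3 Showing correctness

*Proof of Theorem 4.1.* We grow a tree. A node is a product $M$ of projectors. It has weight $w_M=\mathrm{tr}(M\rho M^\dagger)$ and state $\omega=M\rho M^\dagger/w_M$. The root is $\mathbf 1$.

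By estimating weights, we retain every node of weight at least $\eta-\varepsilon/4$ and discard every node of weight below $\eta-\varepsilon/2$. A copy of a retained node's state costs $O(1/\varepsilon)$ copies of $\rho$ on average.

At a retained node, estimate (2) for each family. We either certify that all values are at most $2\Gamma$ or find one that is at least $\Gamma$.

- In the first case, output the marginals of $\omega$, each to trace norm $1/n$.
- In the second case, apply Lemmas 4.2 and 4.3. The children are $\Pi_\pm M$, where $\Pi_\pm$ is the projector for $E_\pm$.

Each $\Pi_\pm$ is measured by computing its indicator coherently in the eigenbases of the $A_i$.

**Size of the tree.** By (4), the depth is at most $h=\lceil4n^6\log(2/\varepsilon)\rceil+1$. Consider the sum of $w_M-\varepsilon/2$ over the current retained leaves. A split does not increase it. If both children are retained, this follows from (4); otherwise it holds because a child weighs no more than its parent. Each leaf contributes at least $\eta-\varepsilon$, so there are at most $1/(\eta-\varepsilon)$ leaves. The tree therefore has polynomial size, and we can make all estimates succeed with probability $0.999$.

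**A branch preserves $\psi$.** Suppose a node at depth $i$ has $\|M^\dagger\psi-\psi\|\le i\varepsilon/(8h)$, as the root does. Then $\langle\psi|M\rho M^\dagger|\psi\rangle\ge\eta-\varepsilon/4$. So the node is retained, and $\langle\psi|\omega|\psi\rangle\ge3\varepsilon/4$.

Measure the members of any family separately. Let $\mu$ be the law under $\omega$, and $P$ the law under $\bigotimes_i\psi_{X_i}$. Their affinity is at least $\sqrt{3\varepsilon/4}-\sqrt{\zeta'}\ge\alpha$. If the node splits, Lemma 4.3 gives a child projector with
$$\|\Pi\psi-\psi\|^2\le8e^{-t^2/2}/\alpha^2+\zeta'\le(\varepsilon/8h)^2 .$$
That child satisfies the hypothesis at depth $i+1$. Following such children, we reach an output node.

**Its marginals are accurate.** Fix a family. On each $X_i$, choose a measurement attaining $\beta(\omega_{X_i},\psi_{X_i})$, with laws $p_i,p_i'$. Define
$$f_i=\frac{p_i'-p_i}{p_i'+p_i},\qquad\Delta=\sum_i\sum_y\frac{(p_i'(y)-p_i(y))^2}{p_i'(y)+p_i(y)}\ \ge\ \sum_i\beta^2(\omega_{X_i},\psi_{X_i}),$$
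with $0/0=0$. We may assume $\Delta\ge1$.

Put $A_i=f_i/\sqrt\Delta$ and $S=\sum_iA_i$. Then $|A_i|\le1$ and $\sum_i(\mathbb E_\mu A_i^2+\mathbb E_PA_i^2)=1$. The tuple is feasible for (2), so $\mathrm{Var}_\mu S\le2\Gamma$. Independence gives $\mathrm{Var}_PS\le1$. The two means differ by $\sqrt\Delta$. Therefore
$$\alpha\sqrt\Delta\le\sum_y\sqrt{\mu(y)P(y)}\,\big(|S-\mathbb E_\mu S|+|S-\mathbb E_PS|\big)\le\sqrt{2\Gamma}+1 .$$
Thus $\Delta=O(\varepsilon^{-4}\log(n/\varepsilon))$. Passing to the estimated marginals changes this bound by a constant factor. ∎

## 5 Cutting along a shell

Partition the sites into $I,A_1,A_2,A_3,Z$, where only consecutive parts may be adjacent. Parts may be empty. We call $I$ the *hole* and $A=A_1A_2A_3$ the *shell*.

**Lemma 5.1 (Filling a hole).** Given a density matrix $\tau$ on $A$, we can compute an extension $\sigma$ to $IA$ in time $\exp(|IA|\,\mathrm{polylog}(n/\varepsilon))$, with the following guarantee. Suppose $\psi\in\mathcal G$ and $\beta(\tau,\psi_A)\le e$, where $e^2\ge\kappa/n$. Then:

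1. In $\sigma$, the purifier of $IA_1$ by $A_2$ has defect $O(e)$.
2. There is a unitary $U$ on $I$ with $\beta\big((U^\dagger\psi)_{IA},\sigma\big)=O(e)$.

The constants do not depend on the sizes of the regions.

*Proof.* Enumerate the possible values $M$ of $G_I^{\rm in}$, using the sets $\mathcal T_z$. For each, solve a semidefinite program for the extension $\sigma$ of $\tau$ that maximizes $\mathrm{tr}(M\sigma M^\dagger)$. Return the extension whose purifier has the smallest defect.

Below, $\approx$ means Bures distance $O(e)$. "Nearly pure" and "nearly independent" have the same meaning.

**Item 1.** It suffices to bound the defect for the true $M=G_I^{\rm in}$. Some extension of $\tau$ is within $e$ of $\psi_{IA}$. So the maximizer satisfies $\mathrm{tr}((\mathbf 1-M^\dagger M)\sigma)=O(e^2)$.

Let $(\mathcal D_*,\chi_*)$ be the purifier of $IA_1$ by $A_2$ in $\psi$, with $\mathcal D_*:A_2\to A'A''$. Its defect is negligible by (S) and Lemma 3.2(1).

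Let $\tilde\sigma$ be the marginal of $\mathcal D_*\sigma\mathcal D_*^\dagger$ on $IA_1A'$. Since $\sigma_A=\tau$, we have $\tilde\sigma_{A_1A'}\approx(\chi_*)_{A_1A'}$. By Uhlmann's theorem, a purification of $\tilde\sigma$ is $O(e)$-close to $W\chi_*$, for some isometry $W:I\to IE$.

The operator $M$ acts on $IA_1$, where $\chi_*$ and $\psi$ have equal marginals. Hence
$$\|MW\psi\|^2=\|MW\chi_*\|^2\ge1-O(e^2).$$
On the other hand, (P) gives $GW\psi=MWG_I^{\rm out}\psi$. Up to negligible error, $MW\psi$ is therefore $(|\psi\rangle\langle\psi|\otimes\mathbf 1_E)W\psi$. It follows that the vector
$$\langle\chi_*|W|\chi_*\rangle=\langle\psi|W|\psi\rangle\in E$$
has squared norm $1-O(e^2)$. Thus $\tilde\sigma\approx\chi_*$, and Lemma 3.2(2) proves item 1.

**Item 2.** Now let $\sigma$ be the returned extension, which may come from a wrong $M$. Let $(\mathcal D,\chi)$ be its purifier, and let $\xi$ purify $\sigma$ on $IAE$. By item 1,
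$$\mathcal D\xi\approx\chi_{IA_1A'}\otimes\nu_{A''A_3E}$$
for some pure state $\nu$.

Since $\xi_A\approx\psi_A$, Uhlmann's theorem gives an isometry $IZ\to IE$ taking $\psi$ close to $\xi$. In $\psi$, the region $A_2$ is nearly independent of $IZ$. So in $\xi$ it is nearly independent of $IE$. Consequently $A'$ is nearly independent of $I$ in $\chi$, and $A''$ is nearly independent of $E$ in $\nu$.

By Lemma 3.2(1), there are isometries
$$A_1\to R_1J_1,\qquad A_3\to R_3J_3$$
that make $A'R_1$ nearly pure in $\chi$ and $A''R_3$ nearly pure in $\nu$. These two statements involve only the shell. They therefore also hold when the isometries are applied to $\Psi=\mathcal D\psi$.

The resulting global state is pure, so its marginal on $IJ_1J_3Z$ is nearly pure. By (S), applied to $IA_1$ and $A_3Z$, this marginal is also negligibly close to a product across $IJ_1\,|\,J_3Z$. If a product state has an eigenvalue $1-O(e^2)$, then so does each factor. Hence $IJ_1$ is nearly pure. Since $A'R_1$ is too, $\Psi_{IA_1A'}$ is nearly pure.

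Finally, $\Psi_{A_1A'}\approx\chi_{A_1A'}$. Uhlmann's theorem gives a unitary $U$ on $I$ with $(U^\dagger\Psi)_{IA_1A'}\approx\chi$. After applying $\mathcal D$, both $(U^\dagger\psi)_{IA}$ and $\sigma$ are then $O(e)$-close to
$$\chi\otimes(\mathcal D\tau\mathcal D^\dagger)_{A''A_3}.$$
Isometries preserve $\beta$, which proves item 2. ∎

## 6 Agnostic learning of gapped ground states

We use the following qudit version of the product-state learner.

**Theorem 6.1 ([BHN26, Theorem 1.2]).** Given copies of a state on $m$ registers of dimension $\mathsf d$, one can find a pure product state whose fidelity is within $\varepsilon$ of optimal, with probability $1-\delta$. The time and number of copies are $2^{\tilde O(\varepsilon^{-8})}\,\mathrm{poly}(m,\mathsf d,\log(1/\delta))$.

Unequal dimensions are handled by padding and then projecting the answer back.

### 6.1 Algorithm and running time

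Take $K$ from Theorem 4.1. Let $k$ be a large constant multiple of $\lceil K/\kappa\rceil$, and put $w=k^2$.

A *shift* is one of the $w^d$ translates of the tiling of $\mathbb Z^d$ by cubes of side $w$. The intersections of these cubes with the lattice of sites are the *cells*. The *depth* of a site is its distance to the complement of its cube. For a cell $B$ and $j\in[k]$, define the following subsets of $B$.

| Region | Depths |
|---|---|
| $A_3$ | $6j$ |
| $A_2$ | $6j+1$ |
| $A_1$ | $6j+2$ through $6j+4$ |
| $I$ | at least $6j+5$ |

Write $A_B$ and $I_B$ for the shell and hole. The *network* $N$ consists of all sites of depth at most $6j+2$. If $x\in N$, then $x^{+2}$ meets no hole.

**Algorithm 6.2 (Learning the closest gapped ground state).**

*Input:* Copies of $\rho$, and parameters $\eta,\varepsilon$.

*Output:* A list of Hamiltonians.

*Procedure:*

1. Run Theorem 4.1 on two kinds of families. For each residue class modulo $6$, take the windows $x^{+2}$ with $x$ in that class. For each shift, take all shells, over all cells and all $j$.
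2. Choose a shift and $j\in[k]$ uniformly at random.
3. For each table $(\tau_X)$:
   - (a) For $x\in N$, let $T_x$ be the test for the purifier of $x^{+1}$ by $x^{+2}\setminus x^{+1}$ in $\tau_{x^{+2}}$.
   - (b) For each cell, apply Lemma 5.1 to $\tau_{A_B}$. This gives $\sigma_B$, its purifier $(\mathcal D_B,\chi_B)$, and its test $T_B$.
   - (c) Set $H_0=\sum_{x\in N}T_x+\sum_BT_B$.
   - (d) Find a product state $\pi=\bigotimes_B\pi_B$ as in Section 6.3.
   - (e) Round $\pi$ to a unitary $V=\bigotimes_BV_B$ as in Section 6.4, and output $VH_0V^\dagger$.

A cell contains $\mathrm{poly}(\log n,1/\varepsilon)$ qubits, so every local calculation fits in the claimed time. We run step 3(d) with a time limit and drop a table that exceeds it.

Fix $\psi\in\mathcal G$ with $\langle\psi|\rho|\psi\rangle\ge\eta$. Each family consists of pairwise nonadjacent sets. By (S), Theorem 4.1 applies and provides an accurate table. This table is determined before step 2.

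A site lies in $N$ with probability at most $2d(6k+2)/w=O(1/k)$. Given the shift, each shell is selected with probability $1/k$. Define
$$e_x=\beta(\tau_{x^{+2}},\psi_{x^{+2}})+\sqrt{\kappa/n},\qquad e_B=\beta(\tau_{A_B},\psi_{A_B})+\sqrt{\kappa/n}.$$
By Markov's inequality, with probability at least $0.995$,
$$\sum_{x\in N}e_x^2+\sum_Be_B^2=O(\kappa). \tag{5}$$

From now on we consider this table and assume (5). Let $U_B$ be the unitary from Lemma 5.1, and set
$$U=\bigotimes_BU_B,\qquad\psi'=U^\dagger\psi,\qquad\mathcal D=\bigotimes_B\mathcal D_B,\qquad\chi=\bigotimes_B\chi_B .$$
The algorithm does not know $U$.

### 6.2 The reference Hamiltonian is gapped

**Lemma 6.3.** We have $\langle\psi'|H_0|\psi'\rangle=O(\kappa)$ and $H_0\succeq g(\mathbf 1-\psi')-\kappa$.

*Proof.* For $x\in N$, the states $\psi'$ and $\psi$ agree on $x^{+2}$. Thus (S) and Lemma 3.2 give $\langle\psi'|T_x|\psi'\rangle=O(e_x^2)$. Lemma 5.1 gives $\langle\psi'|T_B|\psi'\rangle=O(e_B^2)$. The first claim follows from (5).

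For the second claim, let $\xi$ be a unit vector of energy $E=\langle\xi|H_0|\xi\rangle$. Apply (P) to the complement of $N$, and write $G=G^{\rm in}G^{\rm out}$.

Every projector $P_z$ in $G^{\rm out}$ is centered in a site $x\in N$ and acts on $x^{+1}$. By Lemma 3.2(3),
$$\|(\mathbf 1-P_z)\xi\|\le\|T_x^{1/2}\xi\|+O(e_x).$$
Use a union bound within each layer and the triangle inequality between layers. This gives
$$\|G^{\rm out}\xi-\xi\|=O\big(\ell\sqrt{b(E+\kappa)}\big). \tag{6}$$

The operator $G^{\rm in}$ acts on the union $Y$ of the regions $IA_1$. A union bound over the cell tests gives $\|(\mathbf 1-\chi)\mathcal D\xi\|^2\le E$. The same bound holds for $\psi'$ with $O(\kappa)$ in place of $E$. Since $\mathcal D$ does not act on $Y$, we obtain $\beta(\xi_Y,\psi'_Y)=O(\sqrt{E+\kappa})$.

The operator $J=U^\dagger G^{\rm in}U-\mathbf 1$ acts on $Y$, and $\|J\psi'\|$ is negligible. The Lipschitz bound for $J^\dagger J/4$ yields
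$$\|J\xi\|=O(\sqrt{E+\kappa}). \tag{7}$$

Now $G^{\rm out}$ commutes with $U$, and $U^\dagger GU$ is within $\zeta$ of the projector onto $\psi'$. Combining (6) and (7),
$$1-|\langle\psi'|\xi\rangle|^2=O\big(\ell^2b(E+\kappa)\big).$$
This is the second claim, by the choice of $g$. ∎

In particular, the lowest eigenvalue of $H_0$ is at most $g/4$ and all others are at least $3g/4$. With a suitable phase, its ground state $\phi_0$ satisfies
$$\|\phi_0-\psi'\|=O(\delta_0),\qquad\delta_0=\sqrt{\kappa/g}=\varepsilon/\sqrt{C_1}. \tag{8}$$
Phase estimation can therefore measure the projector onto $\phi_0$ within our time bound. Its cost grows only polylogarithmically with the inverse error.

### 6.3 Reduction to product states

Let $\mathsf R_B=IA_1A'$ be the register that holds $\chi_B$. Perform the following operations on a copy of $\rho$.

1. Apply $\mathcal D$.
2. Set the registers $\mathsf R_B$ aside, and replace them with fresh copies of $\chi_B$.
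3. Postselect on the range of $\mathcal D$, undo $\mathcal D$, and postselect on $\phi_0$.

Let $\omega$ be the subnormalized state of the registers set aside. For a product state $\pi$, define the contractions
$$F_B=\mathcal D_B^\dagger\big(|\pi_B\rangle\langle\chi_B|\otimes\mathbf 1\big)\mathcal D_B,\qquad F_\pi=\bigotimes_BF_B .$$
By construction,
$$\langle\pi|\omega|\pi\rangle=\|\rho^{1/2}F_\pi\phi_0\|^2. \tag{9}$$

**Lemma 6.4.** Some product state $\pi$ has $\langle\pi|\omega|\pi\rangle\ge\langle\psi|\rho|\psi\rangle-O(\delta_0)$.

*Proof.* Take $\pi_B=U_B\chi_B$. Then $F_\pi=U\mathcal D^\dagger(\chi\otimes\mathbf 1)\mathcal D$. Lemma 6.3 gives $\|(\mathbf 1-\chi)\mathcal D\psi'\|=O(\sqrt\kappa)$. So $F_\pi\psi'$ is within $O(\sqrt\kappa)$ of $U\psi'=\psi$. Now use (8) and (9). ∎

It follows that $\mathrm{tr}\,\omega\ge\varepsilon/2$, so we can prepare normalized copies of $\omega$. Step 3(d) applies Theorem 6.1 to them, with error $\varepsilon/2$ and failure probability $0.001$. It returns $\pi$ with
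$$\|\rho^{1/2}F_\pi\phi_0\|^2\ge\langle\psi|\rho|\psi\rangle-\varepsilon/2-O(\delta_0). \tag{10}$$

### 6.4 Rounding to local unitaries

Let $V_B$ be a unitary on $I_BA_B$ that maximizes $\mathrm{Re}\,\mathrm{tr}(V_B^\dagger F_B\sigma_B)$. A polar decomposition finds it.

**Lemma 6.5.** There is a scalar $y$ with $|y|\le1$ and $\|F_\pi\psi'-yV\psi'\|=O(\sqrt\kappa)$.

*Proof.* Fix a cell and put $c_B=\|F_B\psi'\|$. The operator $F_B$ acts on $IA_1A_2$, which is not adjacent to the exterior $Z$. The bound (S) for these two sets also holds in $\psi'$, because each factor of $U$ acts within one of them. So the $Z$-marginal of $F_B\psi'$ is within trace norm $\zeta$ of $c_B^2\psi'_Z$. Uhlmann's theorem gives a unitary $V_*$ on $I_BA_B$ with
$$\|(F_B-c_BV_*)\psi'\|\le\sqrt\zeta .$$

By Lemma 5.1(2), the Frobenius norm of $(F_B-c_BV_*)\sigma_B^{1/2}$ is $O(e_B)$. Our $V_B$ minimizes this norm over unitaries. Applying Lemma 5.1(2) again gives $\|(F_B-c_BV_B)\psi'\|=O(e_B)$.

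Put $Y_B=V_B^\dagger F_B$. We have shown that $Y_B\psi'$ is within $O(e_B)$ of a multiple of $\psi'$. Equivalently,
$$\|Y_B\psi'\|^2-|\langle\psi'|Y_B|\psi'\rangle|^2=O(e_B^2).$$
The sets $I_BA_B$ are pairwise nonadjacent. By (S), up to negligible error, the squared distance from $\bigotimes_BY_B\psi'$ to the line through $\psi'$ is
$$\prod_B\|Y_B\psi'\|^2-\prod_B|\langle\psi'|Y_B|\psi'\rangle|^2 .$$
All factors lie in $[0,1]$, so this is at most $\sum_BO(e_B^2)=O(\kappa)$. Multiplying by $V$ finishes the proof. ∎

### 6.5 Proofs of the main results

*Proof of Theorem 1.3.* Theorem 4.1 bounds the list length. For the accurate table, the output $H'=VH_0V^\dagger$ has ground state $\phi=V\phi_0$ and gap at least $g/2$. Its terms have norm at most one and diameter $O(wa)$ in the original lattice. Take $s=O(wa+1/g)$.

By (8) and Lemma 6.5,
$$\|\rho^{1/2}\phi\|\ge\|\rho^{1/2}F_\pi\phi_0\|-O(\delta_0).$$
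Together with (10), this proves item 2 when $C_1$ is large. Item 3 follows from (8), with $W=VU^\dagger$.

For item 1, shift $H$ so that its ground energy is zero. Connect each factor of $W$ to the identity. Conjugating $H$ along this path joins it to $WHW^\dagger$ without changing its spectrum. Then interpolate linearly to $H'$.

We may assume $g\le1/c$. By Lemma 6.3, every Hamiltonian on the linear segment is at least $g(\mathbf 1-W\psi W^\dagger)-\kappa$, and it has energy $O(\kappa)$ in the state $W\psi$. Its gap is therefore at least $g/2$.

The list decoder, the random cut, the product-state learner, and the approximate state preparations fail with total probability less than $0.01$. ∎

*Proof of Corollary 1.5.* If the supremum is at most $\varepsilon$, any state will do. Otherwise fix a ground state from $\mathcal H$ whose fidelity is at least $\varepsilon$ and within $\varepsilon/4$ of the supremum. Run Theorem 1.3 with threshold $\varepsilon$ and accuracy $\varepsilon/4$.

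For each output, use phase estimation to postselect copies of $\rho$ on energy below $g/2$. Feed these copies to the noiseless learner, subject to a time limit. For the entry promised by the theorem, postselection succeeds with probability at least $\varepsilon/2$. It can be made to produce $\phi$ to error $1/(100T)$. The resulting circuit then has $\mathrm{tr}(\rho\sigma)$ within $3\varepsilon/4$ of the supremum.

Estimate $\mathrm{tr}(\rho\sigma)$ for every returned circuit to error $\varepsilon/8$ by swap tests, and output the best. The total failure probability is less than $0.1$. ∎
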